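# Bounded, Linear or Exponential: Attributing Miscalibration Without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The answers of a probabilistic predictor to logically related questions can prove, without labels, that some of them are miscalibrated. Charging the error to given target questions needs an allowance for the error of the other, auxiliary questions. We ask for the exchange rate: how much provable target error one unit of allowance can cancel. We classify it for every logical structure and every set of targets, and only three behaviours occur. For answers on a grid of step $1/n$, the worst-case rate is at most the number of targets, or $\Theta(n)$, or $2^{\Theta(n)}$, and a criterion on pairs of minimal inconsistent sets decides which. In the last two cases a target error of constant size disappears under an allowance of $O(1/n)$ or $2^{-\Omega(n)}$. The three types also separate the number of unlabelled inputs that attribution needs, even when the auxiliaries are known to be exactly calibrated. Error is conserved, in that all minimal ways of distributing it have the same total, exactly when the possible worlds form a delta-matroid. These are also exactly the structures on which stakes in $\{-1,0,1\}$ refute everything that is refutable. On every other structure no finite number of stake values suffices, and $b$ values lose $\Theta(1/b)$.

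## 1 Introduction

A predictor that returns a probability for any question about its input can be audited without labels, because the questions constrain one another. If its answers to "$B$?" and "not $B$?" sum to $1.2$ on average, their calibration errors sum to at least $0.2$, whatever the labels are. Kato (2026) develops this observation into sharp lower bounds, called certificates, on the total calibration error of a bundle of logically related questions. That paper also shows that a certificate cannot be charged to a given question: some label law always calibrates that question and leaves the error to the others. To charge the questions one cares about, the *targets*, one must assume something about the rest, the *auxiliaries*. Kato mentions bounds on their errors as such an assumption and leaves it aside.

We ask at what rate error moves between the two groups. For a question and its negation it moves one for one. If the negation is calibrated, the question above has error at least $0.2$. If the negation is allowed an error of $0.01$, at least $0.19$ remains. One might expect this in general, up to a factor that depends on the number of questions.

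It already fails when one event $B$ is asked three times. Take $2N$ equally likely inputs and numbers $\frac14\le\xi_1<\dots<\xi_{2N}\le\frac34$. The first auxiliary answers the average of $\xi$ on the blocks $\{1,2\},\{3,4\},\dots$, and the second on the blocks $\{1\},\{2,3\},\dots,\{2N\}$. The target answers the average of $\xi_s+(-1)^s/4$ over the inputs of the same parity. If both auxiliaries are calibrated, induction from $s=1$ gives $\Pr(B\mid s)=\xi_s$, so the target has error $\frac14$. Yet if $\Pr(B\mid s)=\xi_s+(-1)^s/4$, the target and the first auxiliary are calibrated, and the second errs only on its two end blocks, by $1/(4N)$ in total.

Section 3 finds the exchange rate for every logical structure and every set of targets. On a grid of step $1/n$ it is bounded, linear in $n$ or exponential in $n$ (Theorem 2). With one target, asking the same event twice, three times and four times gives the three types in turn. The bundles of Kato's empirical study are of exponential type for every single target.

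Section 4 asks when error is conserved. This happens exactly when the possible worlds satisfy the exchange axiom of a delta-matroid (Theorem 4). The same axiom marks where the known characterisations of calibrated forecasts by indicator bets end. Such characterisations hold for two forecasters of one event (Dawid et al., 1995) and for exclusive events (Lang, 2023), and a computer-verified example shows that indicator bets do not suffice for three forecasters (Arieli et al., 2021). We show that outside delta-matroids no finite number of stake values suffices.

Section 5 turns to samples. Suppose the auxiliaries are known to be exactly calibrated. Certifying the attributable error to a fixed small accuracy takes $O(n)$ inputs in the bounded type, between order $n^2$ and $n^3$ in the linear type, and $2^{\Theta(n)}$ in the exponential type (Theorem 6).

*Contributions.* Our tools are a minimax theorem, matroid exchange and two-point testing bounds. To our knowledge the following results are new.

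1. *The exchange rate.* We give a trichotomy for all structures and target sets, with a combinatorial criterion and matching upper and lower bounds in the two unbounded types.
2. *Conservation.* Conservation of error, supermodularity of the certificate and sufficiency of finitely many stake values each characterise delta-matroids. That delta-matroids have these properties follows from the classical greedy algorithm. The contribution is the converse, with the order of the loss.
3. *Sample size.* The three types have different sample complexities, and the lower bounds hold for every label-free procedure.

Section 2 fixes the notation. The proofs are in Appendices A–C, and Sections 6–8 give related work, limitations and a conclusion.

## 2 Setup

*Bundles and errors.* We use the model of Kato (2026). On each input the predictor answers $m$ event questions with a bundle $F\in[0,1]^m$. The indicator vector $Z$ of the events is unobserved and lies in a known set $\mathcal Z\subseteq\{0,1\}^m$ of *worlds*, the logical structure. We assume that no event is sure or impossible. A law $P$ of $(F,Z)$ is *compatible* if its first marginal is the observed law $P_F$. The marginal calibration error of question $i$, and of a set $S$ of questions, is
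$$e_i(P)=\mathbb E\,\lvert F_i-\Pr(Z_i=1\mid F_i)\rvert,\qquad e_S(P)=\sum_{i\in S}e_i(P).$$
Let $\mathcal E$ be the set of vectors that dominate $e(P)$ coordinatewise for some compatible $P$. For $w\in[0,\infty)^m$ let
$$\Lambda(w)=\inf_P\sum_i w_ie_i(P).$$
For positive weights that sum to one, this is Kato's sharp bound $L_{\mathrm{marg}}$.

*Stakes.* A stake $a$ consists of bounded Borel functions $a_i$, each of the answer to its own question. Its profit, settled in the worst world, is
$$\Phi(a)=\mathbb E\,\min_{z\in\mathcal Z}\sum_i a_i(F_i)(F_i-z_i).$$
The functional $\Phi$ is positively homogeneous and superadditive. Under every compatible law, $\Phi(a)\le\mathbb E\sum_i a_i(F_i)(F_i-Z_i)$.

*Attribution.* Split the questions into nonempty sets of targets $J$ and auxiliaries $O$. The least allowance that the auxiliaries admit is $\varepsilon_0=\Lambda(\mathbf 1_O)$. For $\varepsilon\ge\varepsilon_0$ the sharp lower bound on the error of the targets is
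$$A(\varepsilon)=\inf\{e_J(P):P\text{ compatible},\ e_O(P)\le\varepsilon\}.$$
The *exchange rate* of $P_F$ is the Lipschitz constant of $A$ on $[\varepsilon_0,\infty)$. We write $\rho_J(n)$ for its supremum over the laws on the *grid* $\{0,\frac1n,\dots,1\}^m$.

Put $\Lambda_\lambda=\Lambda(\mathbf 1_J+\lambda\mathbf 1_O)$. The first identity below is Theorem 4 of Kato (2026) at the marginal stage, extended from finitely supported laws to all laws.

**Lemma 1 (Duality).** *For every $P_F$, the set $\mathcal E$ is closed and convex, the infima above are attained, and*
$$\Lambda(w)=\sup_{\lvert a_i\rvert\le w_i}\Phi(a),\qquad A(\varepsilon)=\sup_{\lambda\ge0}\{\Lambda_\lambda-\lambda\varepsilon\}.$$

*Claims, conflicts and forks.* A *claim* is a statement "$Z_i=1$" or "$Z_i=0$". A set of claims is *admissible* if it has at most one claim per question, and *consistent* if some world satisfies all of them. A *conflict* is a minimal inconsistent admissible set, so it has at least two claims.

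A *fork* $(C_1,C_2,p)$ consists of distinct conflicts $C_1,C_2$ and a claim $p\in C_1\cap C_2$ such that $(C_1\cup C_2)\setminus\{p\}$ is consistent. In words, withdrawing one claim resolves two different contradictions and leaves no third. The union of the conflicts of a fork is admissible. For an event asked three times, $\{Z_1=1,Z_2=0\}$ and $\{Z_1=1,Z_3=0\}$ form a fork.

A conflict is *auxiliary* if it has no claim on a target. Let $\mathcal K$ be the smallest set of claims that contains the claims on targets and contains every conflict that it meets. A fork is *linked to the targets* if it lies in $\mathcal K$.

## 3 What Is Attributable Without Labels

This section defines three types of pairs $(\mathcal Z,J)$ and shows that the type determines the exchange rate. The proofs are in Appendix A.

### 3.1 Three Types

The pair $(\mathcal Z,J)$ has

- *exponential type* if some fork linked to the targets has two auxiliary conflicts;
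- *linear type* if it is not of exponential type and some fork has exactly one auxiliary conflict;
- *bounded type* otherwise.

The type can be decided in time polynomial in $m$ and $\lvert\mathcal Z\rvert$ (see the remark after Lemma 8). Table 1 gives examples.

| Questions | Target | Type |
|---|---|---|
| An event asked twice, or with its complement | either | bounded |
| The atoms $\{Y=k\}$ of one label | any | bounded |
| $B$, $B'$ and $B\cap B'$, with $B,B'$ logically independent | $B\cap B'$ | bounded |
| The same three questions | $B$ | linear |
| An event asked three times, or three strictly nested events | any | linear |
| An event asked four or more times, or as many strictly nested events | any | exponential |
| Any bundle of events about a label with at least three values that includes all atoms and their complements | any | exponential |

*Table 1: Types for a single target.*

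The last row covers both bundles of Kato's study. To check it, choose label values $k\ne k'$ such that neither of their atoms nor the complement of $k$ is the target. The claim $Y=k$ conflicts with $Y\ne k$ and with $Y=k'$, and these two are consistent. It also decides the target event, so it conflicts with a claim on the target.

### 3.2 The Exchange Rate

Positive constants $c_1,c_2$ depend only on $m$ unless stated otherwise.

**Theorem 2 (Trichotomy).** *Let $n\ge16(m+1)$.*

1. *Bounded type. Every law $P_F$, on a grid or not, has exchange rate at most $\lvert J\rvert$.*
2. *Linear type. $c_1n\le\rho_J(n)\le c_2n$. Some law on the grid has $\varepsilon_0=0$, $A(0)\ge c_1$ and $A(c_2/n)=0$.*
3. *Exponential type. $2^{c_1n}\le\rho_J(n)\le2^{c_2n}$. Some law on the grid has $\varepsilon_0=0$, $A(0)\ge c_1$ and $A(2^{-c_1n})=0$.*

*More precisely, the upper bounds take the form*
$$A(\varepsilon)=\sup_{0\le\lambda\le R}\{\Lambda_\lambda-\lambda\varepsilon\}\qquad(\varepsilon\ge\varepsilon_0),\tag{1}$$
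*with $R=\lvert J\rvert$, $R=1+\lvert J\rvert m(n+1)$ and $R=m^{(m(n+1)+1)/2}$ respectively. The last two need only that each answer takes at most $n+1$ values.*

The constant in the bounded type cannot be improved in general. Let one auxiliary and all targets ask the same event, the auxiliary answering $0$ and the targets $1$. Then $A(\varepsilon)=\lvert J\rvert(1-\varepsilon)$ on $[0,1]$.

The mechanism is visible in the stakes. By Lemma 1, the exchange rate is the size of the auxiliary stakes needed to hedge a target stake of size one. A conflict can force two stakes to be equal, and a fork can force one stake to be the sum of two others. If one summand sits on a target, each use of the fork adds one. If both are auxiliary, each use can double the stake. A grid of step $1/n$ has room for order $n$ uses. The upper bounds show that nothing else produces growth.

**Corollary 3 (No intermediate modulus).** *Let $\omega(\varepsilon)$ be the supremum of $A(0)-A(\varepsilon)$ over all laws with $\varepsilon_0=0$. In the bounded type $\omega(\varepsilon)\le\lvert J\rvert\varepsilon$. In the other types $\omega(\varepsilon)\ge c_1$ for every $\varepsilon>0$. For a single target of bounded type, every law satisfies $A(\varepsilon_0)=\Lambda(\mathbf 1)-\Lambda(\mathbf 1_O)$.*

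Attribution is therefore either Lipschitz in the allowance or has no modulus of continuity that is uniform over laws. For a single target of bounded type, what can be charged at the least allowance is the rise of the equal-weight certificate when the target joins the bundle.

## 4 Conservation and Its Failure

Call a coordinatewise minimal element of $\mathcal E$ a *minimal explanation*. It is the error vector of a compatible law under which no question can be relieved without burdening another. Let $g(S)=\Lambda(\mathbf 1_S)$ be the least total error of the questions in $S$. The proofs are in Appendix B.

**Theorem 4 (Conservation).** *For a structure $\mathcal Z$ the following are equivalent.*

- *(a) There is no fork.*
- *(b) $\mathcal Z$ is a delta-matroid: whenever worlds $z,z'$ differ at $i$, they differ at some $j$, possibly $j=i$, such that flipping the coordinates in $\{i,j\}$ of $z$ gives a world.*
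- *(c) Every single target has bounded type.*
- *(d) For every law, all minimal explanations have the same total.*
- *(e) For every law, $g$ is supermodular.*
- *(f) For every law, $\Lambda(\mathbf 1)$ is the supremum of $\Phi$ over stakes with values in $\{-1,0,1\}$.*
- *(g) For some finite $b$, every law with $\Lambda(\mathbf 1)>0$ has a stake of positive profit that takes at most $b$ values per question.*

*When they hold, every law and every set of targets satisfy*
$$\mathcal E=\{e:e_S\ge g(S)\text{ for all }S\},\qquad A(\varepsilon)=\max\{g(J),\ \Lambda(\mathbf 1)-\varepsilon\}.\tag{2}$$

On a delta-matroid, error is a fixed quantity that moves one for one between questions. The minimal explanations form the core of the convex game $g$. Its Shapley value lies in that core (Shapley, 1971), so it is the error vector of a compatible law. Kato (2026) observes that the certificate is not submodular in the set of questions, and (e) says when the reverse inequality holds.

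Condition (f) contains the known indicator characterisations. For an event asked twice, the profit of a stake in $\{-1,0,1\}$ splits over the two disjoint conflicts, which gives the inequalities of Dawid et al. (1995). For the atoms of a label it splits over the positive and the negative claims, which gives the inequalities of Lang (2023). Beyond delta-matroids the loss has the following order.

**Proposition 5 (The price of few stake values).** *Use equal weights $1/m$ and let $b\ge1$. For every structure and law, stakes bounded by $1/m$ with at most $b$ values per question have supremal profit at least $L_{\mathrm{marg}}-1/b$. If there is a fork, some finitely supported law has $L_{\mathrm{marg}}\ge c_1/b$, while no stake with at most $b$ values per question has positive profit.*

The second statement covers every audit whose stakes are constant on $b$ bins per question, even if the bins are arbitrary sets chosen with knowledge of $P_F$.

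## 5 Attribution from a Sample

One might hope that a large exchange rate is harmless when the auxiliaries are known to be exactly calibrated. It is not, because a sample cannot tell a law from a small perturbation of it.

Let $T^*(n,\delta)$ be the least $T$ for which some statistic $\underline A_T$ of $T$ i.i.d. bundles satisfies
$$\Pr\{A(0)-\delta\le\underline A_T\le e_J(P)\}\ge0.9$$
under every law $P$ with answers on the grid and $e_O(P)=0$.

**Theorem 6 (Sample size).** *There is $\delta_0>0$, depending only on $m$, such that the following hold for $0<\delta\le\delta_0$ and $n\ge16(m+1)$, with constants depending on $m$ and $\delta$.*

1. *Bounded type. $T^*(n,\delta)\le c_2n$.*
2. *Linear type. $c_1n^2\le T^*(n,\delta)\le c_2n^3$.*
3. *Exponential type. $c_12^{c_1n}\le T^*(n,\delta)\le2^{c_2n}$.*

The upper bounds use the online certificate of Kato (2026), with the auxiliaries weighted $R$ times as heavily as the targets. The lower bounds apply to every statistic. With labels, $O(n)$ inputs estimate the error of a target to fixed accuracy whatever the structure, so the additional cost comes from the missing labels. The proof is in Appendix C.

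## 6 Related Work

*Calibration without labels.* The model, the sharp bound and the online certificate are due to Kato (2026), as is the impossibility of attribution without assumptions (Proposition 8 there). The discontinuity in that paper's Proposition 9 is a different phenomenon. It arises when answer values merge, and it occurs for a complement pair, whose exchange rate is at most one. In Theorem 2 the law of the answers stays fixed and only the allowance moves. Kong et al. (2026) improve a forecaster with one calibrated reference forecaster and bound the effect of an imperfect reference. They do not consider several separately calibrated references with logical relations among them, which is where our unbounded rates arise.

*Feasible beliefs and reduced forms.* Dawid et al. (1995) characterise the laws of two calibrated forecasts of one event. Arieli et al. (2021) treat any number of forecasts with real-valued trades and show that signed indicators fail for three. Lang (2023) treats exclusive events through the theorem of Border (1991), which Che et al. (2013) extend to paramodular constraints. The implication from (a) to (f) in Theorem 4 rests on the same polyhedral structure as these indicator results. Gopalan et al. (2015) give complexity-theoretic obstacles to extending Border's theorem. Our obstacle concerns the number of stake values, allows dependent answers, and holds unconditionally for every structure that is not a delta-matroid.

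*Matroids and inconsistency.* We use the greedy algorithm (Edmonds, 1971) and delta-matroids (Bouchet, 1987; Bouchet and Cunningham, 1995). The equivalence of (a) and (b) in Theorem 4 is their known circuit description, and we include a proof for completeness. Feder (2001) finds the same boundary in constraint satisfaction with bounded fanout. Minimal inconsistent sets also classify agendas in judgement aggregation (Nehring and Puppe, 2007). Hunter and Konieczny (2010) share inconsistency among logical formulas by Shapley values.

*Sensitivity of linear programs.* For one finite law, the exchange rate is finite by the error bound of Hoffman (1952), and our exponential upper bound is the usual determinant estimate. Building large numbers from copying and addition is familiar from reductions between linear programs (Itai, 1978). The interleaved blocks of Section 1 follow the electronic mail game of Rubinstein (1989). We add the exact conditions under which a logical structure permits each construction, their realisation by answers on a grid with a target error of constant size, and the upper bounds when it does not.

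## 7 Limitations

*Worst cases.* The rates are suprema over laws, and the constants in the lower bounds deteriorate with $m$. A particular predictor can have a small exchange rate on a structure of exponential type. Our laws need not respect constraints that an interface imposes on the answers, such as choice probabilities summing to one. We ran no experiments.

*Scope.* We treat marginal calibration error with an allowance on the total of the auxiliaries. Smooth calibration errors are not covered. Adding an auxiliary never lowers $A(\varepsilon)$, so a change of type means only that the additional conclusions can be fragile.

*Sample size.* Theorem 6 separates the three types. It leaves a gap between $n^2$ and $n^3$ in the linear type and gives no lower bound in the bounded type.

## 8 Conclusion

The logic of a bundle fixes how far an attribution can depend on trust in the auxiliary questions. That dependence is bounded, linear or exponential in the resolution of the answers, and the forks of the structure decide which before any answer is seen. Without forks, error is conserved and unit stakes suffice. With them, some target can be blamed for a constant error that an arbitrarily small error elsewhere would explain.

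## Appendix A. Proofs for Sections 2 and 3

We write $I+\ell$ and $I-\ell$ for adding and removing a claim. For a claim $\ell$ on question $i$, let $z_\ell$ be its truth value in $z$, and let $F_\ell\in\{F_i,1-F_i\}$ be its stated probability.

A stake corresponds to nonnegative *weights* $x$ on claims: $a_i^+$ on "$Z_i=1$" and $a_i^-$ on "$Z_i=0$". On each input their support is admissible, and
$$\Phi(x)=\mathbb E\Big[\sum_\ell x_\ell F_\ell-\mu(x)\Big],\qquad \mu(x)=\max_{z\in\mathcal Z}\sum_\ell x_\ell z_\ell .\tag{3}$$
Thus $\mu(x)$ is the largest weight of a consistent subset of the support, and the worst worlds are those that attain it.

An admissible set is consistent exactly when it contains no conflict. Every conflict lies in $\mathcal K$ or in its complement, so
$$\Phi(x)=\Phi(x\mathbf 1_{\mathcal K})+\Phi(x\mathbf 1_{\mathcal K^c}).\tag{4}$$
If an admissible set contains no fork, its conflicts satisfy the circuit elimination axiom. Its consistent subsets are then the independent sets of a matroid.

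**Proof of Lemma 1.** Let $\Xi$ be the set of functions in $L^2(P_F;\mathbb R^m)$ with values in $\operatorname{conv}\mathcal Z$. It is convex, closed and bounded, hence weakly compact. It is the set of conditional means $\mathbb E[Z\mid F]$ of compatible laws, because the points of a polytope have Borel barycentric coordinates. In terms of $\xi\in\Xi$,
$$e_i=\sup_{\lvert a_i\rvert\le1}\mathbb E[a_i(F_i)(F_i-\xi_i)],$$
which is convex and weakly lower semicontinuous. So $\mathcal E$ is closed and convex, and the infima are attained.

The minimax theorem of Sion (1958), with $\Xi$ as the compact side, gives
$$\Lambda(w)=\sup_{\lvert a_i\rvert\le w_i}\ \min_{\xi\in\Xi}\ \mathbb E\sum_ia_i(F_i)(F_i-\xi_i).$$
The inner minimum is $\Phi(a)$, attained by choosing the first worst world at each input. The same theorem applied to $e_J+\lambda(e_O-\varepsilon)$ on $\Xi\times[0,\infty)$ gives the formula for $A$. ∎

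### A.1 Upper Bounds

Put $k=\lvert J\rvert$.

**Lemma 7 (Heavy claims can be served first).** *Let $x$ be weights whose support $V\subseteq\mathcal K$ is admissible, with $x\le1$ on target claims. Let $V_O$ be the auxiliary claims of $V$ and let $H\subseteq V_O$. Let $t$ be the largest weight in $V_O\setminus H$, or $0$ if this set is empty. Suppose that either*

- *(i) the type is not exponential and $x\ge t+k$ on $H$; or*
- *(ii) the type is bounded and $x\ge\max\{t,k\}$ on $H$.*

*Then $\mu(x+s\mathbf 1_H)=\mu(x)+s\,\mu(\mathbf 1_H)$ for every $s\ge0$.*

**Proof.** In both cases $V_O$ contains no fork, so it carries a matroid. Among the consistent $I\subseteq V$ of weight $\mu(x)$, choose one that maximises $\lvert I\cap H\rvert$. It suffices to show that $\lvert I\cap H\rvert=\mu(\mathbf 1_H)$.

Otherwise matroid augmentation gives $\ell\in H\setminus I$ with $(I\cap H)+\ell$ consistent. We find a consistent superset of $(I\cap H)+\ell$ that weighs at least as much as $I$, which contradicts the choice of $I$. Write $I_O=I\cap V_O$. The target claims of $I$ weigh at most $k$ in total.

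In case (i), augment $(I\cap H)+\ell$ from $I_O$ until it has at least $\lvert I_O\rvert$ elements. The result omits at most one claim of $I_O$, and that claim is outside $H$. Compared with $I$, it loses at most $t+k$ and gains $x_\ell\ge t+k$.

In case (ii), if $I_O+\ell$ is consistent, it loses at most $k$ and gains $x_\ell\ge k$. Otherwise it contains an auxiliary conflict $C_1$. This conflict contains $\ell$ and some $\ell'\notin H$. We show that $I+\ell-\ell'$ is consistent. A conflict $C_2$ inside it would contain $\ell$ and differ from $C_1$, and $(C_1\cup C_2)-\ell\subseteq I$ would be consistent. This would be a fork in $\mathcal K$ with an auxiliary conflict, which the bounded type excludes. Finally $x_\ell\ge t\ge x_{\ell'}$, so $I+\ell-\ell'$ weighs at least as much as $I$. ∎

**Proof of (1) in the bounded and linear types.** Let $\lambda>R$, and let $x$ be a stake bounded by $1$ on the targets and by $\lambda$ on the auxiliaries. We find $R'\le R$ and a split $x=x'+y$ into stakes such that

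- $x'$ is bounded by $1$ on the targets and by $R'$ on the auxiliaries;
- $y$ vanishes on the targets and is bounded by $\lambda-R'$;
- $\Phi(x)\le\Phi(x')+\Phi(y)$.

Lemma 1 then gives, for $\varepsilon\ge\varepsilon_0$,
$$\Phi(x)-\lambda\varepsilon\le\Lambda_{R'}+(\lambda-R')\varepsilon_0-\lambda\varepsilon\le\Lambda_{R'}-R'\varepsilon,$$
which proves (1).

The claims outside $\mathcal K$ are auxiliary. Whatever $R'$ is, we split their weights in the proportions $R'/\lambda$ and $1-R'/\lambda$, which splits their profit exactly. By (4) we may therefore assume that $x$ is supported on $\mathcal K$.

*Bounded type.* Take $R'=k$, $x'=x\wedge k$ and $y=(x-k)^+$. Fix an input. Let $k=t_0<t_1<\cdots$ list $k$ and the larger weights on that input, and put $H_j=\{x>t_j\}$. Then
$$x\wedge t_{j+1}=x\wedge t_j+(t_{j+1}-t_j)\mathbf 1_{H_j},$$
and Lemma 7(ii) applies to $x\wedge t_j$ and $H_j$. Summing over $j$ and using the subadditivity of $\mu$,
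$$\mu(x)=\mu(x')+\sum_j(t_{j+1}-t_j)\,\mu(\mathbf 1_{H_j})\ge\mu(x')+\mu(y).$$
By (3), $\Phi(x)\le\Phi(x')+\Phi(y)$.

*Linear type.* Let $1=t_0<\dots<t_L=\lambda$ list $1$, $\lambda$ and all values between them that $x$ takes on any input. Then $L\le m(n+1)$. If a gap between consecutive values has length $k+s$ with $s>0$, lower all values above the gap by $s$.

This writes the old stake as the new stake plus $s\mathbf 1_H$, where $H$ is the set of claims above the gap. These claims are auxiliary, and whether a claim lies in $H$ depends only on the answer to its own question. By Lemma 7(i), applied to the new weights on each input, the old profit is the new profit plus $s\Phi(\mathbf 1_H)$.

Treat all long gaps in turn. Let $x'$ be the final stake, $y$ the sum of the removed terms, and $R'$ the final position of $t_L$. Then $R'\le1+kL\le R$ and $y\le\lambda-R'$. Superadditivity gives $\Phi(x)\le\Phi(x')+\Phi(y)$. ∎

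**Proof of (1) in the exponential type.** The values of the stake together with $\lambda$ form a vector of dimension $d\le m(n+1)+1$. By Lemma 1, $A(\varepsilon)$ is the supremum of $\Phi(a)-\lambda\varepsilon$ subject to $\lvert a_i\rvert\le1$ on $J$ and $\lvert a_i\rvert\le\lambda$ on $O$. This supremum is finite, and the feasible polyhedron contains no line.

Prescribing a worst world at each support point divides the polyhedron into finitely many polyhedra, on each of which the objective is linear. So the supremum is attained at a vertex of one of them. That vertex solves $d$ independent equations. Each equation, including its right side, has at most $m$ nonzero entries, all equal to $\pm1$. Cramer's rule and Hadamard's inequality give $\lambda\le m^{d/2}$. ∎

In every type, (1) exhibits $A$ as a supremum of $R$-Lipschitz functions. This proves the upper bounds of Theorem 2.

### A.2 Lower Bounds

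A *tight fork* is a fork $(C_1,C_2,p)$ with claims $q\in C_1\setminus C_2$ and $r\in C_2\setminus C_1$ such that $U-q-r$ is consistent, where $U=C_1\cup C_2$.

**Lemma 8 (Tight forks).** *If there is a fork, there is a tight one. In the exponential type it can be chosen in $\mathcal K$ with both conflicts auxiliary. In the linear type it can be chosen with $C_1$ auxiliary and $r$ a target claim.*

**Proof.** Among the forks of the kind in question, choose one with $\lvert U\rvert$ least. In the linear type this means among the forks with $C_1$ auxiliary and $C_2$ not. Choose any $q\in C_1\setminus C_2$ and $r\in C_2\setminus C_1$, with $r$ on a target in the linear type.

Suppose $U-q-r$ contains a conflict $C_3$. Then $p\in C_3$, since $U-p$ is consistent, and $C_3\ne C_1$, since $q\notin C_3$. So $(C_1,C_3,p)$ is a fork inside $U-r$. It is of the same kind. This is clear except in the linear type. There $p\in\mathcal K$, so an auxiliary $C_3$ would make the type exponential. In each case minimality is contradicted. ∎

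*Deciding the type.* For worlds $z,z'$, let $I$ be the set of claims true in both. Claims $p,q$ on different questions share a conflict exactly when, for some $z,z'$, the claim $p$ is true only in $z$, the claim $q$ is true only in $z'$, and $I+p+q$ is inconsistent. This computes $\mathcal K$. If a second claim $r$ passes the same test with the same $p,z,z'$, the resulting conflicts form a fork, and every tight fork passes this double test. To require an auxiliary conflict, use auxiliary claims and remove the target claims from $I$. By Lemma 8, these polynomially many tests decide the type.

*Moves.* A *move* $(x,z,z')$ consists of weights with admissible support and two worlds that both attain $\mu(x)$. Its *effect* is the formal sum
$$\sum_{\ell:\,x_\ell>0}(z'_\ell-z_\ell)\,[\ell,x_\ell].$$
We use two kinds of move.

- *Copying.* Let $\ell,\ell'$ be distinct claims of a conflict $C$, and let $x=t\mathbf 1_C$ with $t>0$. Let $z$ satisfy $C-\ell$ and $z'$ satisfy $C-\ell'$. The effect is $[\ell,t]-[\ell',t]$.
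- *Adding.* For a tight fork let $x=s\mathbf 1_{C_1}+t\mathbf 1_{C_2}$ with $s,t>0$. Let $z$ satisfy $U-q-r$ and $z'$ satisfy $U-p$. Within $U$, the world $z$ falsifies exactly $q$ and $r$, and $z'$ exactly $p$. Both miss weight $s+t$, which is optimal because every world falsifies a claim of each conflict. The effect is $[q,s]+[r,t]-[p,s+t]$.

We give the moves masses and combine them in two ways.

*The ladder* uses a tight fork with $C_1$ auxiliary and $r$ on a target. Rung $0$ is a copy in $C_2$ with effect $[r,1]-[p,1]$. For $1\le s<N$, rung $s$ consists of the addition with parameters $(s,1)$ and a copy in $C_1$ with effect $[p,s]-[q,s]$. Together they have effect
$$[r,1]+[p,s]-[p,s+1].$$
Every move has mass $1/N$. Put $D=N$ and $r^*=r$.

*The doubling chain* uses a tight fork in $\mathcal K$ with both conflicts auxiliary. For $t=1,2,4,\dots,2^{N-1}$, take the addition with parameters $(t,t)$ and the copies in $C_1$ and $C_2$ with effects $[p,t]-[q,t]$ and $[p,t]-[r,t]$. These three moves have joint effect $2[p,t]-[p,2t]$, and each gets mass $1/(2t)$. Since $p\in\mathcal K$, fewer than $2m$ copies of weight $1$ have joint effect $[r^*,1]-[p,1]$ for some target claim $r^*$. Each of them gets mass $1$. Put $D=2^N$.

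In both families the mass-weighted effects telescope to
$$[r^*,1]-D^{-1}[p,D].\tag{5}$$
The total mass $M$ of the moves is at most $2m+3$, and at most $N+1$ positive weights occur. In each move, every claim of weight above $1$ lies in an auxiliary conflict of that move.

*From moves to a law on the grid.* Suppose $N+1\le n/(4m+4)$. Assign to the positive weights $t$ distinct grid points
$$\phi(t)\in\Big[\frac1{4(m+1)},\frac1{2(m+1)}\Big],$$
and fix a grid point $f_0\in[\frac13,\frac23]$.

We build finitely many *items*, each with a mass, weights $x$ and a world. On an item, each question $i$ is in one of three states.

- If a claim $\ell$ on $i$ has weight $t>0$, the item lies in the *weighted cell* $[\ell,t]$, and $F_\ell=1-\phi(t)$.
- Otherwise the item may lie in the *neutral cell* of $i$, and $F_i=f_0$.
- Otherwise $i$ is *revealed*, and $F_i=Z_i$.

Distinct cells of a question have distinct answers in $(0,1)$, and revealed answers carry no error. So the error of a question is the sum of the errors of its cells. Moreover, the weights define a stake $x$, which is at most $1$ on the targets.

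Let $\theta$ assign a number in $[0,1]$ to each move. The items are as follows.

1. For each move $(x,z,z')$ of mass $\pi$, take an item of mass $\pi$ with weights $x$ and the other questions neutral. Its world is $z'$ with probability $\theta$ and $z$ otherwise. Add a mirror item of mass $\pi$ with all questions neutral, whose world is $z$ with probability $\theta$ and $z'$ otherwise.

2. For each move of mass $\pi$ and each claim $\ell$ of weight $t>0$ in it, choose a conflict $C\ni\ell$ of the move, auxiliary if $t>1$. Add a group of $\lvert C\rvert$ items of mass $\pi$ each, with weights $t\mathbf 1_C$ and the other questions revealed. For each $\ell'\in C$, one of them has a fixed world satisfying $C-\ell'$.

Consider a weighted cell $[\ell,t]$ at this point, and let $\beta$ be the sum of $\pi$ over the groups that meet it. Step 1 gives the cell mass at most $\beta$. Step 2 gives it mass at most $m\beta$, and $\ell$ is false on exactly $\beta$ of this. So for every $\theta$, the claim $\ell$ is false on at least a fraction $1/(m+1)$ of the cell.

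The remaining items calibrate each cell at a reference value of $\theta$. The reference is $\theta\equiv0$ for auxiliary questions and $\theta\equiv\frac12$ for targets.

3. To each weighted cell $[\ell,t]$, of current mass $\sigma$, add an item with weights $t\mathbf 1_{\{\ell\}}$, a fixed world satisfying $\ell$, and the other questions revealed. Choose its mass so that $\ell$ is false on the fraction $\phi(t)$ of the cell at the reference value. This mass lies between $\sigma$ and $4(m+1)\sigma$.

4. To the neutral cell of each question $i$, of current mass $\sigma\le2M$, add two items with the other questions revealed and fixed worlds having $z_i=1$ and $z_i=0$. Choose their masses so that the cell has mass $3(\sigma+1)$ and event frequency $f_0$ at the reference value. Both masses are at least $1$.

An item of step 3 or 4 lies in only one cell, so these adjustments do not interfere. Steps 1 and 2 have total mass at most $(2+m^2)M$, and each item lies in at most $m$ cells. Hence the total mass $W$ is at least $1$ and is bounded in terms of $m$ alone. Dividing by $W$ gives laws $P^\theta$ with a common marginal $P_F$ on the grid.

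Let $\Delta(\theta)$ be the sum over the moves of $\theta\pi$ times the effect. The construction has two properties, with masses taken before dividing by $W$.

- **(P1)** Passing from $P^0$ to $P^\theta$ raises the mass on which $\ell$ is true in the cell $[\ell,t]$ by the coefficient of $[\ell,t]$ in $\Delta(\theta)$. The mirror items keep the total mass of every event fixed, so the neutral cell of each question absorbs the opposite of the changes in its weighted cells.
- **(P2)** On every item the world attains $\mu(x)$.

By (P1), an auxiliary is calibrated under $P^\theta$ if none of its cells occurs in $\Delta(\theta)$. All targets are calibrated if the target part of $\Delta(\theta)$ is $\frac12[r^*,1]$.

**Proof of the lower bounds in Theorem 2.** Take $N=\lfloor n/(4m+4)\rfloor-1$, so that $N\ge3$ and $N\ge n/(8m+8)$. Use the ladder in the linear type and the doubling chain in the exponential type.

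Under $P^0$ the auxiliaries are calibrated, so $\varepsilon_0=0$. By (P2),
$$\Phi(x)=\mathbb E_{P^0}\sum_\ell x_\ell(F_\ell-Z_\ell).$$
The auxiliary terms vanish. The targets are calibrated under $P^{1/2}$, so (P1) and (5) give
$$\Phi(x)=\frac1{2W}.\tag{6}$$
Since $x\le1$ on the targets, Lemma 1 gives $A(0)\ge1/(2W)$.

Under $P^{1/2}$ only two cells are miscalibrated: $[p,D]$ and the neutral cell of the same auxiliary question. Each contributes $1/(2DW)$, so $A(1/(DW))=0$. The exchange rate is therefore at least $D/2$, where $D=N$ or $D=2^N$. ∎

**Proof of Corollary 3.** The statements on $\omega$ follow from Theorem 2, with $n\to\infty$ in the unbounded types. The function
$$\lambda\mapsto\Lambda_\lambda-\lambda\varepsilon_0=\min_P\{e_J+\lambda(e_O-\varepsilon_0)\}$$
is nondecreasing. So (1) with $R=1$ gives $A(\varepsilon_0)=\Lambda_1-\varepsilon_0$. ∎

## Appendix B. Proofs for Section 4

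If there is a fork, choose a tight one and let the question of $r$ be the only target. Since $U$ is admissible and $r\notin C_1$, the conflict $C_1$ is auxiliary. So this target is not of bounded type, and the ladder is available for every $N$, on a fine enough grid.

**Proof of Proposition 5.** Round each stake to the nearest midpoint of $b$ equal subintervals of $[-1/m,1/m]$. This changes the profit in every world by at most $1/b$, which proves the first statement.

For the second, take the ladder with $N=2b$. The stake $x/N$ is bounded by $1$, so (6) gives $L_{\mathrm{marg}}\ge1/(2mWN)$.

Let $i$ be the question of $p$. Let $v_0$ be its neutral cell and $v_s=[p,s]$ for $1\le s\le N$. Give the moves of rung $s$ a common parameter $\theta_s$. By (P1), this rung transfers mass $\theta_s/N$ on which $p$ is true from $v_{s+1}$ to $v_s$. All questions other than $i$ are calibrated whenever $\sum_s\theta_s=N/2$.

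Let $a$ be a stake such that $a_i$ takes at most $b$ values. Start at $v_0$, jump to the last cell on which $a_i$ has the same value, step to the next cell, and repeat until $v_N$ is reached. No value recurs after a step, so there are at most $b-1$ steps. The jumps therefore cover $N'\ge N/2$ rungs.

Put $\theta_s=N/(2N')$ on the covered rungs and $\theta_s=0$ on the others. Along a jump the transfers telescope to a transfer between two cells with the same stake. So $\mathbb E_{P^\theta}[a_i(F_i)(F_i-Z_i)]=0$, as under $P^0$. The other questions are calibrated under $P^\theta$, and hence $\Phi(a)\le0$. ∎

**Proof of Theorem 4.** *(a) is equivalent to (b).* Given a tight fork, take a world $z$ satisfying $U-p$ and a world $z'$ satisfying $U-q-r$. Within $U$ they differ exactly at $p,q,r$. Flip the question of $p$ in $z$, together with at most one other question on which the worlds differ. The result satisfies all of $C_1$ or all of $C_2$, so it is not a world and (b) fails.

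Conversely, suppose there is no fork, and let $z,z'$ differ at $i$. Let $p$ be the claim on $i$ that is true in $z'$. Let $V$ consist of $p$ and the claims true in $z$ on the other questions. If $V$ is consistent, take $j=i$. Otherwise $V$ contains exactly one conflict, since two would form a fork at $p$. Some claim $q\ne p$ of this conflict is false in $z'$, so $z$ and $z'$ differ at its question $j$. The set $V-q$ is consistent, and a world satisfying it falsifies $q$. That world is $z$ flipped at $i$ and $j$.

*(a) implies the remaining conditions and (2).* Condition (c) holds by definition. Every admissible set carries a matroid, so the greedy algorithm gives $\mu(x)=\int_0^\infty\mu(\mathbf 1_{\{x>t\}})\,dt$. By (3),
$$\Phi(x)=\int_0^\infty\Phi(\mathbf 1_{\{x>t\}})\,dt.$$
For $x\le1$ this is an average of profits of stakes in $\{-1,0,1\}$, which gives (f) and (g).

For a stake bounded by $w$, the integrand is at most $g(\{i:w_i>t\})$. On the other hand, every $e\in\mathcal E$ satisfies
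$$\sum_iw_ie_i=\int_0^\infty e_{\{w>t\}}\,dt\ge\int_0^\infty g(\{w>t\})\,dt.$$
Together with Lemma 1, these give
$$\Lambda(w)=\int_0^\infty g(\{w>t\})\,dt.\tag{7}$$
Since $\Lambda$ is superadditive,
$$g(S)+g(S')\le\Lambda(\mathbf 1_S+\mathbf 1_{S'})=g(S\cup S')+g(S\cap S'),$$
which is (e).

The set $\mathcal E$ is closed, convex and upward closed, so it is cut out by the inequalities $\sum_iw_ie_i\ge\Lambda(w)$ for $w\ge0$. By (7), those with $w=\mathbf 1_S$ imply the rest. This is the first formula of (2).

At a minimal explanation, every question lies in a set $S$ with $e_S=g(S)$. By supermodularity such sets are closed under unions. So the total is $\Lambda(\mathbf 1)$, which is (d).

Clearly $A(\varepsilon)\ge\max\{g(J),\Lambda(\mathbf 1)-\varepsilon\}$. By (7), a minimiser for the weights $\mathbf 1+\mathbf 1_O$ has total $\Lambda(\mathbf 1)$ and $e_O=\varepsilon_0$. A minimiser for $\mathbf 1+\mathbf 1_J$ has the same total and $e_J=g(J)$. Their mixtures attain the bound for every $\varepsilon\ge\varepsilon_0$.

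*A fork refutes (c)–(g).* We saw at the start of this appendix that (c) fails, and Proposition 5 refutes (f) and (g).

For (d), take the ladder with $N=3$. A minimal explanation below $e(P^0)$ has no auxiliary error, so its total is at least $A(0)\ge1/(2W)$. One below $e(P^{1/2})$ has total at most $1/(3W)$.

For (e), take a constant bundle that gives probability one to every claim of $U$, and identify these claims with their questions. For $S\subseteq U$, the value $g(S)$ is the least number of claims of $S$ that a world falsifies. So $g(C_1)=g(C_2)=g(U)=1$ and $g(C_1\cap C_2)=0$, which violates supermodularity. ∎

## Appendix C. Proofs for Section 5

**Proof of Theorem 6.** *Upper bounds.* Let $R$ be as in (1), and let $\bar w=\lvert J\rvert+R\lvert O\rvert\le mR$. Use the normalised weights $(\mathbf 1_J+R\mathbf 1_O)/\bar w$. As $\varepsilon_0=0$, equation (1) gives $A(0)=\Lambda_R=\bar w\,L_{\mathrm{marg}}$.

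We use Theorem 16 of Kato (2026), in the form displayed in the proof of its part (ii). Let $L$ be the best profit of piecewise-linear stakes with $G$ given nodes and a given Lipschitz constant. The online certificate $\underline L_T$ satisfies, with probability at least $1-\alpha$,
$$L-\sqrt{G/T}-2\sqrt{2\log(2/\alpha)/T}\le\underline L_T\le L.$$
Take the $G=n+1$ grid points as nodes and the Lipschitz constant $2n$. Every function from the grid to $[-1,1]$ is then allowed, so $L=L_{\mathrm{marg}}$. With $\alpha=0.1$, the statistic $\underline A_T=\bar w\,\underline L_T$ meets the requirement for some $T=O(m^2R^2n/\delta^2)$. The three values of $R$ give the three upper bounds.

*Lower bounds.* Use the laws from the proof of Theorem 2, and choose $\delta_0$ below the uniform lower bound on $1/(2W)$. We construct a law $Q$ on the grid under which every question is calibrated. A statistic that meets the requirement is positive with probability at least $0.9$ under $P^0$ and at most $0.1$ under $Q$. So the laws of $T$ bundles under $P_F$ and $Q_F$ must be at total variation distance at least $0.8$.

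An error of unnormalised size $\eta$ in a single cell can be removed by enlarging one item. A deficit of true mass in a weighted cell is removed by adding at most $4(m+1)\eta$ to its item from step 3. An error of either sign in a neutral cell is removed by adding at most $3\eta$ to one of its items from step 4. No other cell is affected.

*Exponential type.* Start from $P^{1/2}$. Only $[p,D]$, which has a deficit, and one neutral cell are miscalibrated, each by $1/(2D)$. Removing both errors and normalising gives $Q$. The total variation distance between $Q_F$ and $P_F$ is at most $4(m+1)/D$. Hence $T\ge2^N/(5(m+1))$.

*Linear type.* Start from $P^\theta$ with $\theta_s=1-(s+\frac12)/N$ on rung $s$. Then
$$\Delta(\theta)=\tfrac12[r,1]-\frac1{N^2}\sum_{s=1}^{N-1}[p,s]-\frac1{2N^2}[p,N].$$
So the targets are calibrated. Each cell $[p,s]$ has a deficit of at most $N^{-2}$, and its item from step 3 has mass at least $1/N$. The neutral cell of the same question errs by at most $1/N$, and its items from step 4 have mass at least $1$. All other cells are calibrated.

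Removing these errors multiplies the mass of every item by a factor in $[1,1+\kappa]$, where $\kappa=4(m+1)/N$. After normalisation, $\lvert dQ_F/dP_F-1\rvert\le\kappa$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, hence at most $\kappa^2$ per bundle. Pinsker's inequality gives $0.8\le\sqrt{T\kappa^2/2}$, so $T\ge N^2/(16(m+1)^2)$. ∎
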